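# How Many Learned Parameters Does Online Routing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online routing, requests must be routed on arrival so as to minimize the maximum congestion of a network. The best competitive ratio on $n$ nodes is $\Theta(\log n)$, and Cohen and Panigrahi showed that one learned parameter per *link* reduces it to $1+\epsilon$. We ask what can be achieved when the size of the prediction scales with the number of *nodes* instead.

We determine the optimal competitive ratio of fractional routing in undirected networks, up to a constant factor, for every prediction size. With $n$ predicted bits it is $\Theta(\log\log n)$, and with $n^{1+1/k}$ bits it is $\Theta(\log k)$ for $2\le k\le\log n$. In particular, $n^{1.01}$ bits give a constant ratio on every undirected network, however dense. In directed networks, the ratio remains $\Theta(\log n)$ even with $n^{1.99}$ bits. Our algorithm lets individual links overflow, and uses the prediction only to ensure that the overflow fits on a fixed system of detours.

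## 1 Introduction

A recurring finding in the study of learning-augmented algorithms is that a short summary of the future can be almost as useful as the future itself. A few learned weights, whose number does not grow with the length of the input, are enough to overcome classical lower bounds in scheduling and fair allocation. Cohen and Panigrahi [10] proved a very general statement of this kind. If each online step offers a choice among $d$-dimensional cost vectors, then $d$ learned parameters suffice to minimize the largest accumulated cost within a factor $1+\epsilon$.

Their leading application is online routing. Every link of the network becomes a coordinate, so a network with $n$ nodes and $m$ links receives a prediction of $O(m\log(m/\epsilon))$ bits. This can be quadratic in $n$. The reduction treats the links as unrelated resources, although in a network an overloaded link can often be relieved by the links around it. This suggests a question: *does routing need a learned parameter for every link, or is a prediction of about the size of the node set already useful?*

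The answer depends on whether the links are directed. In directed networks, such a prediction improves the worst-case ratio by at most a constant factor. In undirected networks, a total of $n$ bits improves it exponentially, from $\Theta(\log n)$ to $\Theta(\log\log n)$, and $n^{1+\delta}$ bits make it constant for every fixed $\delta>0$. We give matching upper and lower bounds along the whole curve. We also show that ratios close to $1$ do require a prediction of quadratic size.

The algorithm rests on the following idea. Routing with exponential link costs may overload a few links by a logarithmic factor, but the *average* load in excess of $\lambda$ times the optimum is exponentially small in $\lambda$. This excess can be sent along precomputed detours, provided it is not concentrated in one part of the network. In an undirected network, about $n^{1+1/k}$ linear tests detect such concentration up to a factor $\mathrm{poly}(k)$. We therefore learn weights for the tests instead of the links. Since the excess decays exponentially, a threshold $\lambda=O(\log k)$ pays for the $\mathrm{poly}(k)$ loss.

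**Organization.** Section 2 defines the model and states the theorems, and Section 3 discusses earlier work. Section 4 gives the algorithm and Section 5 the lower bounds. The preprocessing of the network is analyzed in Appendix A, and robustness in Appendix B.

## 2 Our Contributions

We begin with the model. All logarithms are to base $2$, and $n\ge4$.

**Online Routing Problem.** A simple graph $G=(V,E)$ with $n$ nodes, $m$ edges and arbitrary capacities $c_e>0$ is known in advance. At each step a request arrives, consisting of a source, a different node reachable from it, and a positive amount. The algorithm must irrevocably split the amount among simple paths between the two nodes. The *load* of an edge is the total flow through it divided by its capacity. The *congestion* is the maximum load, and $L^*$ denotes the optimal offline congestion. This is the MinMax allocation problem of [10] with $d=m$ and one option per path. As in [10], solutions are fractional.

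**Size of a Prediction.** An algorithm for $G$ with a *$B$-bit prediction* is a family of at most $2^B$ deterministic online algorithms, one for each value of the prediction. It is *$\rho$-competitive* if, on every request sequence, some member has congestion at most $\rho L^*$. Nothing is assumed about the meaning of the bits, so our lower bounds cover every scheme with learned parameters of bounded precision. Randomizing the members does not help, since a random routing can be replaced by its expectation.

Let $\rho_{\rm und}(n,B)$ and $\rho_{\rm dir}(n,B)$ be the best ratios achievable with $B$ bits, in the worst case over undirected and directed $n$-node networks respectively.

**The Tradeoff for Undirected Networks.** The following is our main theorem.

**Theorem 2.1.** *For all integers $1\le B\le n^2$,*
$$\rho_{\rm und}(n,B)=\Theta\left(\log\left(2+\frac nB+\frac{\log n}{\log(2+B/n)}\right)\right).$$
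*The upper bound holds for arbitrary capacities, and the lower bound holds for unit capacities.*

The learned parameters are integers of magnitude $O(\log n)$, obtained from the instance by polylogarithmically many simulations of a classical online algorithm. The online algorithm is not given $L^*$.

**Directed Networks.** No comparable saving is possible when links have directions.

**Theorem 2.2.** *For all integers $1\le B\le n^2/\log n$, we have $\rho_{\rm dir}(n,B)=\Theta(\log(2+n^2/B))$.*

The two theorems compare as follows.

| Predicted bits | Undirected | Directed |
|---|---|---|
| $n^{1-\delta}$, for fixed $0<\delta\le 1$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| from $n/\mathrm{polylog}\,n$ to $n\,2^{\sqrt{\log n}}$ | $\Theta(\log\log n)$ | $\Theta(\log n)$ |
| $n^{1+1/k}$, for $2\le k\le\log n$ | $\Theta(\log k)$ | $\Theta(\log n)$ |

Theorem 2.1 uses the freedom to route along any path. If requests may prescribe their candidate paths, as [10] permits, then an undirected network can imitate a directed one and the lower bound of Theorem 2.2 applies.

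**Near-Optimal Solutions.** In the regime studied in [10], the size of their prediction is optimal up to a logarithmic factor on dense networks, even undirected ones.

**Theorem 2.3.** *There is an undirected $n$-node network with unit capacities on which, for every $0<\epsilon\le 1/4$, a competitive ratio of $5/4-\epsilon$ requires at least $5\epsilon^2\lfloor n/4\rfloor^2$ predicted bits.*

**Robustness–Consistency Tradeoff.** Protection against a wrong prediction costs only a constant factor.

**Theorem 2.4.** *The upper bounds of Theorems 2.1 and 2.2 are attained by algorithms whose congestion is $O(\log n)\cdot L^*$ for every value of the prediction.*

## 3 Related Work

The closest work is that of Cohen and Panigrahi [10]. It extends a line of results on learned weights for load balancing by Lattanzi et al. [16], Lavastida et al. [17], Li and Xian [18], and Cohen and Panigrahi [9]. These load balancing schemes use at least one parameter per resource. Faw, Singla and Wang [12] recently obtained $(1+\epsilon)$-competitive generalized load balancing from samples of the requests, when the optimum is large. Their side information grows with the length of the input.

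Without predictions, Aspnes et al. [3] gave an $O(\log n)$-competitive routing algorithm. This is optimal even on undirected meshes [5, 20]. Räcke [23, 24] showed that the same ratio can be achieved obliviously in undirected networks. We know of no earlier tradeoff for routing between these bounds and the result of [10].

Our measure of prediction size is that of advice complexity, which has been studied for scheduling [7] and matching [11], among other problems. Compression of predictions has also been considered for metrical task systems [19]. Mikkelsen [21] derives advice lower bounds from independent repetitions of a hard distribution. Node-disjoint repetitions account for the term $n/B$ in Theorem 2.1, but they give nothing once $B\ge n$.

Our proofs use several known ideas. Lemma 4.5 is the potential argument of [3] with weights added, and Lemma 4.6 is a multiplicative-weights argument in the style of Plotkin, Shmoys and Tardos [22]. Our tests resemble the congestion approximators of Sherman [25]. We build them from a sparse network that embeds in the given one and vice versa. Related objects are the flow sparsifiers of Kelner et al. [15], which lose polylogarithmic factors, and the low-congestion spanners of Chuzhoy and Parter [8], which lose $n^{O(1/k)}$. We need a $\mathrm{poly}(k)$ loss, and prove such a bound using greedy spanners [1] and the grouping of capacities by a maximum spanning forest, as in Benczúr and Karger [6]. This sparsification is only a tool here, and we have not optimized it.

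The lower bounds combine the halving adversary of Azar, Naor and Rom [4] with the diamond graphs of Imase and Waxman [14]. Series-parallel graphs were used for routing lower bounds in [13]. The use of girth to make unintended routes expensive follows Andrews and Zhang [2].

## 4 Online Routing via Few Learned Parameters

This section proves the following statement, which implies the upper bound in Theorem 2.1.

**Theorem 4.1.** *For all integers $1\le k\le\lceil\log n\rceil$ and $B\ge1$, every undirected $n$-node network has an algorithm with a $B$-bit prediction and competitive ratio*
$$O\left(\log\left(2+k+\frac{n^{1+1/k}\log^8n}{B}\right)\right).$$

We first preprocess the network into detours and tests. We then give a base algorithm whose excess load is small for any one weighted average of the tests. Finally, we choose a short list of weightings for which the average of the corresponding runs passes every test.

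### 4.1 Learning-Augmented Routing with Detours

**Preprocessing of the Network.** The following object depends on the network only, and not on the requests.

**Definition 4.2.** Let $Q\ge1$. A *$(J,Q)$-detour system* consists of

- a matrix $A=(a_{je})\in\mathbb R_+^{J\times E}$ whose rows, called *tests*, each sum to at most $1$;
- for every edge $e$, a unit flow $D_e$ between the endpoints of $e$, called its *detour*.

We require that for every $y\in\mathbb R_+^E$, sending $c_ey_e$ units along $D_e$ for all $e$ simultaneously causes congestion at most $Q\|Ay\|_\infty$.

Every network, directed or not, has a trivial $(m,1)$-detour system, in which $A$ is the identity and $D_e$ is the edge $e$ itself. Undirected networks need far fewer tests, as we prove in Appendix A.

**Lemma 4.3.** *For every integer $k\ge1$, every undirected $n$-node network has a $(J,Q)$-detour system with $J\le n^2$, $J=O(kn^{1+1/k}\log n)$ and $Q=432k^3$.*

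**Learned Parameters for a Detour System.** The central step is that the competitive ratio depends only logarithmically on $Q$. Throughout, let $H=8\log(4m)$.

**Lemma 4.4.** *Suppose a network has a $(J,Q)$-detour system. Let $1\le s\le J$ be an integer and let $K=\lceil QH\log(2s)\rceil$. There is an online algorithm with $sK$ integer parameters in $[0,4\log(2s)]$ such that, for every request sequence, some setting of the parameters gives congestion at most*
$$\big(8\log(Q\lceil J/s\rceil)+44\big)\,L^*.$$

The proof uses two further lemmas.

**A Weighted Base Algorithm.** The base algorithm produces a tentative routing. As it places load on an edge, it labels part of that load *retained* and the remainder *excess*.

**Lemma 4.5.** *Let $\lambda>0$, and let $\omega\in\mathbb R_+^E$ satisfy $\sum_e\omega_e\le1$. There is an online algorithm whose final vector $y$ of excess loads satisfies the following on every request sequence:*

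1. *the retained load of every edge is at most $8\lambda L^*$;*
2. *the total load of every edge $e$, and hence also $y_e$, is at most $HL^*$;*
3. $\sum_e\omega_ey_e\le32\cdot2^{-\lambda}L^*$.

*Proof.* The *scale* at step $t$ is the least number $2^i$, $i\in\mathbb Z$, that is at least the optimal congestion of the first $t$ requests. A *phase* is a maximal interval of steps with the same scale. The scales of the phases are distinct powers of two below $2L^*$, so they sum to at most $4L^*$.

Put $\omega'_e=\omega_e/2+1/(2m)$. Consider a phase of scale $L$. Let $x$ denote the load placed so far in this phase, and define
$$\Psi(x)=\sum_e\omega'_e\,2^{x_e/(2L)}.$$
Among the routings of the current request whose load vector $v$ satisfies $\|v\|_\infty\le L$, the algorithm picks one that minimizes $\sum_e\omega'_e2^{x_e/(2L)}v_e$. This is a minimum-cost flow problem. The first $2\lambda L$ units of load placed on an edge during the phase are retained, and the rest are excess.

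Fix an optimal routing of all requests up to the end of the phase, and let $v^*_t$ be the load vector it uses for request $t$. Summing over the steps of the phase, $\sum_tv^*_{te}\le L$ for every $e$. In particular, $v_t^*$ is a feasible choice at step $t$.

Let $\bar x$ be the value of $x$ at the end of the phase. For $0\le z\le L$, convexity gives $2^{z/(2L)}-1\le z/(2L)$. Hence step $t$ increases $\Psi$ by at most
$$\frac1{2L}\sum_e\omega'_e2^{x_e/(2L)}v_e\;\le\;\frac1{2L}\sum_e\omega'_e2^{x_e/(2L)}v^*_{te}\;\le\;\frac1{2L}\sum_e\omega'_e2^{\bar x_e/(2L)}v^*_{te}.$$
Summing over the phase gives $\Psi(\bar x)-\Psi(0)\le\Psi(\bar x)/2$. Since $\Psi(0)\le1$, we get $\Psi(\bar x)\le2$.

From $\omega'_e\ge1/(2m)$ it follows that $\bar x_e\le2L\log(4m)$. From $\omega_e\le2\omega'_e$ and $z^+\le2^z$ it follows that
$$\sum_e\omega_e(\bar x_e-2\lambda L)^+\le2L\sum_e\omega_e2^{\bar x_e/(2L)-\lambda}\le8L\cdot2^{-\lambda}.$$
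All three claims follow by summing over the phases. $\square$

**Choosing and Bounding the Learned Parameters.** Partition the tests into $s$ nonempty groups $C_1,\dots,C_s$, each of size at most $g=\lceil J/s\rceil$, and set $\lambda=\log(32gQ)$. A vector $\alpha\in\mathbb Z^s$ defines edge weights
$$\omega_e(\alpha)=\frac{\sum_i2^{\alpha_i}\sum_{j\in C_i}a_{je}}{g\sum_i2^{\alpha_i}},$$
whose sum is at most $1$.

Fix a request sequence. Let $y(\alpha)$ be the excess vector of the base algorithm with weights $\omega(\alpha)$, and let
$$O_i(\alpha)=\max_{j\in C_i}\sum_ea_{je}\,y_e(\alpha).$$
Part 2 of Lemma 4.5 gives the first inequality below. Part 3 gives the second, after bounding each maximum by a sum.
$$O_i(\alpha)\le HL^*,\qquad\quad \sum_i2^{\alpha_i}O_i(\alpha)\le\frac{L^*}{Q}\sum_i2^{\alpha_i}.\tag{1}$$

**Lemma 4.6.** *There are integer vectors $\alpha^1,\dots,\alpha^K\in[0,4\log(2s)]^s$ such that $\frac1K\sum_{l=1}^KO_i(\alpha^l)\le4L^*/Q$ for every group $i$.*

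*Proof.* Start with $u^0=0\in\mathbb R^s$. For $l=1,\dots,K$, define
$$\alpha_i^l=\lfloor u_i^{l-1}\rfloor,\qquad o_i^l=\frac{O_i(\alpha^l)}{HL^*}\in[0,1],\qquad u_i^l=u_i^{l-1}+o_i^l.$$
We have $2^o\le1+o$ for $o\in[0,1]$, and $2^{\alpha_i^l}\le2^{u_i^{l-1}}\le2\cdot2^{\alpha_i^l}$. Together with (1), this gives
$$\sum_i2^{u_i^l}\le\sum_i2^{u_i^{l-1}}+2\sum_i2^{\alpha_i^l}o_i^l\le\Big(1+\frac2{QH}\Big)\sum_i2^{u_i^{l-1}}.$$
Therefore $2^{u_i^K}\le s\exp(2K/(QH))$, and so $u_i^K\le\log s+3K/(QH)$. It follows that
$$\frac1K\sum_lO_i(\alpha^l)=\frac{HL^*u_i^K}{K}\le\Big(\frac{H\log s}{K}+\frac3Q\Big)L^*\le\frac{4L^*}Q.$$
Finally, $K\le QH\log(2s)+1$ and $QH\ge3$, so $0\le\alpha_i^l\le u_i^K\le4\log(2s)$. $\square$

*Proof of Lemma 4.4.* The parameters are $\alpha^1,\dots,\alpha^K$. The algorithm simulates $K$ separate runs of the base algorithm on the full request sequence, with weights $\omega(\alpha^1),\dots,\omega(\alpha^K)$.

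In each run, it modifies the tentative flow of the current request as follows. Let $p_e$ be the fraction of this request's load on $e$ that is labelled excess. Draw a path from the tentative flow. Replace each of its edges $e$, independently with probability $p_e$, by a path drawn from $D_e$, and shortcut the resulting walk to a simple path. The distribution of this path is a fractional routing of the request. The algorithm outputs the average of these $K$ routings.

Let $\bar y=\frac1K\sum_ly(\alpha^l)$. The final load of an edge is at most its average retained load plus the load caused by sending $c_e\bar y_e$ units along $D_e$ for all $e$. The first term is at most $8\lambda L^*$. For the parameters of Lemma 4.6 we have $\|A\bar y\|_\infty\le4L^*/Q$, so the second term is at most $4L^*$. The total is $(8\log(gQ)+44)L^*$. $\square$

### 4.2 Counting the Bits

When $J\le n^2$, the parameters of Lemma 4.4 occupy $O(sQ\log^3n)$ bits.

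*Proof of Theorem 4.1.* Use the detour system of Lemma 4.3. Since $k\le\lceil\log n\rceil$, the parameters occupy at most $Cs\log^6n$ bits for an absolute constant $C$.

If $B\ge C\log^6n$, take $s=\min\{J,\lfloor B/(C\log^6n)\rfloor\}$. Then $\lceil J/s\rceil=O(1+n^{1+1/k}\log^8n/B)$, and Lemma 4.4 gives the claim. If $B<C\log^6n$, the claimed bound is at least of order $\log n$. The tentative routing of Lemma 4.5 with $\omega=0$ achieves this without any prediction. $\square$

*Proof of the upper bound in Theorem 2.1.* Write $\kappa=\log n/\log(2+B/n)$.

Suppose first that $B\ge n\log^{16}n$, and take $k=\lceil2\log n/\log(B/n)\rceil$. Then $k\le\lceil\log n\rceil$ and $k=O(1+\kappa)$. Both $n^{1/k}$ and $\log^8n$ are at most $\sqrt{B/n}$, so Theorem 4.1 gives the ratio $O(\log(2+\kappa))$.

Otherwise take $k=\lceil\log n\rceil$, which gives the ratio $O(\log(2+n/B)+\log\log n)$. In this case $\kappa\ge\log n/\log(2+\log^{16}n)$, so $\log\log n=O(\log(2+\kappa))$. $\square$

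*Proof of the upper bound in Theorem 2.2.* Repeat the proof of Theorem 4.1 with the trivial $(m,1)$-detour system. This gives the ratio $O(\log(2+n^2\log^3n/B))$, which is $O(\log(2+n^2/B))$ when $n^2/B\ge\log n$. $\square$

## 5 Lower Bounds

We place many independent copies of a small hard instance in one network, so that the prediction says little about a typical copy. To defeat more than $n$ bits, the copies must share nodes. The difficulty is then to stop the algorithm from routing the requests of one copy through the others.

**Halving Instances.** A *halving instance* has $M$ gadgets and $r$ rounds, numbered $0,\dots,r-1$. Each gadget has a nonempty edge set $Z_\sigma$ for every binary string $\sigma$ of length at most $r$. For $|\sigma|<r$, the sets $Z_{\sigma0}$ and $Z_{\sigma1}$ partition $Z_\sigma$ into equal halves.

Each gadget draws an independent uniform string in $\{0,1\}^r$. The requests of round $j$ depend only on the first $j$ bits of these strings, and $L^*\le1$ for every outcome. The *active region* of a gadget in round $j$ is $Z_\sigma$, where $\sigma$ consists of its first $j$ bits. Its *gain* in round $j$ is the increase, during that round, of the average load on this region.

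**Lemma 5.1.** *Suppose that for every outcome of a halving instance, every routing of congestion at most $r/8$ has total gain at least $3Mr/8$. Then no algorithm with $B\le M/r$ predicted bits is $(r/8)$-competitive.*

*Proof.* Fix a deterministic online algorithm, and say that it *succeeds* if its congestion is at most $r/8$. After round $j$, bit $j+1$ of gadget $i$ replaces its active region by one of the two halves. Let $\xi_{ij}$ be the resulting change in the average load.

The variable $\xi_{ij}$ is a fresh uniform sign times half the difference between the average loads of the two halves. That difference is determined by the first $j$ bits of all the strings. Define $\xi'_{ij}=\xi_{ij}$ if $|\xi_{ij}|\le r/16$, and $\xi'_{ij}=0$ otherwise. Ordered by $j$ and then by $i$, the variables $\xi'_{ij}$ are martingale differences.

The total gain plus $\sum_{i,j}\xi_{ij}$ telescopes to the sum, over the gadgets, of the final average load on the region indexed by all $r$ bits. On success, this sum is at most $Mr/8$, and $\xi'_{ij}=\xi_{ij}$ for all $i,j$. Success therefore implies $\sum_{i,j}\xi'_{ij}\le-Mr/4$. By Azuma's inequality, this has probability at most
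$$\exp\left(-\frac{(Mr/4)^2}{2Mr\,(r/16)^2}\right)=e^{-8M/r}.$$
Since $2^Be^{-8M/r}<1$, there is an outcome on which all members of the family fail. $\square$

### 5.1 Undirected Networks

**The Gadget.** The diamond graph $\Gamma_0$ is a single edge, labelled by the empty string, whose ends are called *poles*. To form $\Gamma_{j+1}$, replace each edge of $\Gamma_j$ by two parallel paths of two edges. If the old edge had label $\sigma$, the edges of one path get label $\sigma0$ and those of the other get $\sigma1$.

The edges of $\Gamma_j$ with label $\sigma$ form a pole-to-pole path $P_\sigma$ of length $2^j$. These $2^j$ paths are shortest paths, and they partition the edges. Hence $\Gamma_j$ has diameter at most $2^j$, and with unit capacities it carries $2^j$ units between its poles. For $r\ge1$, the graph $\Gamma_r$ has $4^r$ edges and at most $4^r$ nodes.

Inside $\Gamma_r$, each edge of $\Gamma_j$ has grown into a copy of $\Gamma_{r-j}$, called a *block*, which meets the rest of the graph only at its poles. For $|\sigma|=j$, let $Z_\sigma$ be the set of edges of $\Gamma_r$ whose label begins with $\sigma$. It is the union of the blocks along $P_\sigma$, and $|Z_\sigma|=2^{2r-j}$.

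In round $j$, a gadget whose first $j$ bits are $\sigma$ requests $2^{r-j-1}$ units between the ends of each edge of $P_\sigma$. This is $2^{r-1}$ units in total. If the next bit is $b$, these requests can be routed with congestion $1$ inside $Z_{\sigma(1-b)}$, each through two copies of $\Gamma_{r-j-1}$ in series. Later rounds use only $Z_{\sigma b}$, so all rounds together can be routed with congestion $1$.

**Claim 5.2.** *A path in $\Gamma_r$ that serves a request of round $j$ has at least $2^{r-j}$ edges in the active region $Z_\sigma$.*

*Proof.* For $j=0$, this is the distance between the poles. For $j\ge1$, one end of the request was created in passing from $\Gamma_{j-1}$ to $\Gamma_j$. It has exactly two edges in $\Gamma_j$, both labelled $\sigma$. Follow the path from this end until it first reaches another node of $\Gamma_j$. This segment crosses a block of $Z_\sigma$ from pole to pole. $\square$

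**Packing the Gadgets.** A *packing* of $M$ copies of $\Gamma_r$ is a simple unit-capacity graph whose edges are partitioned into these copies, such that every cycle not contained in one copy has more than $2^{r+1}$ edges.

**Lemma 5.3.** *On a packing of $M$ copies of $\Gamma_r$, no algorithm with $B\le M/r$ predicted bits is $(r/8)$-competitive.*

*Proof.* Running the above requests in all copies gives a halving instance. Consider a routing of congestion at most $r/8$. Say that a flow path *escapes* if it uses an edge outside the copy that issued its request.

An escaping path contains a subpath that joins two distinct nodes of the copy and has neither edges nor interior nodes in the copy. Closing this subpath with at most $2^r$ edges of the copy gives a cycle not contained in one copy. So every escaping path has more than $2^r$ edges. If $f$ is the total escaping flow, then counting load over all $M4^r$ edges gives $2^rf\le(r/8)M4^r$.

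By Claim 5.2, each unit of flow in round $j$ that does not escape contributes at least $2^{r-j}/2^{2r-j}=2^{-r}$ to the gain. The total gain is therefore at least
$$2^{-r}\big(Mr2^{r-1}-f\big)\ge\frac{Mr}2-\frac{Mr}8,$$
and Lemma 5.1 applies. $\square$

**Lemma 5.4.** *Let $r\ge1$ and $\gamma=2^{r+1}$. If $\Delta\ge2\cdot4^r$ and $\Delta^{\gamma+2}\le n$, then there is a packing of at least $n\Delta/(8\cdot4^r)$ copies of $\Gamma_r$ on $n$ nodes.*

*Proof.* Start with $n$ isolated nodes and add copies one at a time, keeping all degrees at most $\Delta$. Call a node *available* if its degree is at most $\Delta/2$.

Suppose at least $n/2$ nodes are available. A ball of radius $\gamma$ contains at most $\Delta^{\gamma+1}$ nodes, and $4^r\Delta^{\gamma+1}\le n/2$. We can therefore greedily select $4^r$ available nodes at pairwise distance greater than $\gamma$, and place a new copy on some of them. Degrees rise by at most $4^r\le\Delta/2$. A cycle with both old and new edges contains a path of old edges between two selected nodes, so it is longer than $\gamma$. Thus the graph remains a packing.

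When fewer than $n/2$ nodes are available, the graph has at least $n\Delta/8$ edges, and each copy accounts for $4^r$ of them. $\square$

*Proof of the lower bound in Theorem 2.1.* Let $b=2+B/n$ and $\kappa=\log n/\log b$. The ratio is always at least $1$. It suffices to prove the bound $\Omega(\log(n/B))$ when $n/B\ge8$, and the bound $\Omega(\log\kappa)$ when $\kappa\ge64$.

For the first bound, let $r=\lfloor\frac13\log(n/B)\rfloor$. Then $rB$ node-disjoint copies of $\Gamma_r$ occupy at most $8^rB\le n$ nodes and form a packing. Apply Lemma 5.3.

For the second bound, let $r=\lfloor\frac12\log\kappa\rfloor-2\ge1$ and $\Delta=8r4^rb$. Since $b\ge2$, we have $\Delta\le b^{3r+4}$. Also $(3r+4)(2^{r+1}+2)\le4^{r+2}\le\kappa$. Hence $\Delta^{\gamma+2}\le b^\kappa=n$. Lemma 5.4 gives a packing of at least $nrb\ge rB$ copies, and Lemma 5.3 applies again. $\square$

### 5.2 Directed Networks

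*Proof of the lower bound in Theorem 2.2.* Let $r=\lfloor\frac12\log(n^2/B)\rfloor-3$. We may assume $r\ge1$, since otherwise the claimed bound is a constant. Note that $2^{r+3}\le n$.

Take $\lfloor n/2^{r+2}\rfloor$ complete binary trees of depth $r$, directed away from their roots, together with $\lfloor n/2\rfloor$ sinks. Join every leaf to every sink by an arc of capacity $1$, and give the tree arcs capacity $n2^r$. A gadget is a pair consisting of a tree and a sink, so there are $M\ge n^2/2^{r+5}\ge rB$ gadgets.

Name the nodes of each tree by binary strings. In a gadget, let $Z_\sigma$ be the set of arcs from the leaves below $\sigma$ to its sink. In round $j$, a gadget whose first $j$ bits are $\sigma$ requests $2^{r-j-1}$ units from $\sigma$ to its sink. Routing this request on the half of $Z_\sigma$ that the next bit discards shows that $L^*\le1$.

Every path serving the request ends with one of the $2^{r-j}$ arcs of $Z_\sigma$. So every gain is at least $1/2$, and Lemma 5.1 applies. $\square$

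### 5.3 Near-Optimal Solutions

*Proof of Theorem 2.3.* Let $q=\lfloor n/4\rfloor$. Pairing up the nodes on each side of $K_{2q,2q}$ partitions its edges into $M=q^2$ four-cycles.

In the first round, each cycle requests one unit between its two left nodes. Each cycle then independently picks one of its two right nodes at random. In the second round, it requests one unit between the ends of each of its two edges at that node. Let $Z$ be the set of these $2M$ edges. We have $L^*\le1$, because the first request can use the other right node.

Fix a deterministic algorithm and put $\rho=5/4-\epsilon$. Let $x$ be its load vector after the first round, and let $X=\sum_ex_e\ge2M$. We may assume $\|x\|_\infty\le\rho$, since otherwise its congestion always exceeds $\rho$. Then $x(Z)=X/2+\xi$, where $\xi$ is a sum of $M$ independent symmetric variables, each bounded in absolute value by $5/4$.

Suppose the final congestion is at most $\rho$. Then at most $2M\rho-x(Z)$ units of the second round use their direct edge, and all other units use at least three edges. Counting load over all $4M$ edges,
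$$4M\rho\ge X+6M-2\big(2M\rho-x(Z)\big)\ge10M-4M\rho+2\xi.$$
Thus $\xi\le-4\epsilon M$. By Hoeffding's inequality, this has probability at most $e^{-5\epsilon^2M}$. A $\rho$-competitive family must therefore have at least $e^{5\epsilon^2M}$ members. $\square$

## 6 Closing Remarks

The number of resources in an allocation problem can greatly overstate how much must be predicted. In undirected routing, a constant ratio is possible with $n^{1+\delta}$ bits for every fixed $\delta>0$, and impossible with $n^{1+o(1)}$ bits.

Two questions remain open. The first is to find the best constant achievable with $o(n^2)$ bits, which is finite by Theorem 2.1 and at least $5/4$ by Theorem 2.3. The second concerns learning. Our parameters may depend on the order of the requests, unlike those of [10]. We have not shown that they transfer between similar instances, or that performance degrades gradually between the guarantees of Theorems 2.1 and 2.4. It would be interesting to attain the same tradeoff with parameters that have these properties.

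## A Preprocessing of Undirected Networks

A *weighting* assigns a nonnegative number to each unordered pair of distinct nodes. It can be read either as demands or as capacities. We write $|\mu|$ for the total weight of $\mu$, and $\mu\preceq\nu$ if the demands $\mu$ can be routed simultaneously within the capacities $\nu$. The relation $\preceq$ is transitive and is preserved under sums and scaling. The capacities $c$ of the network form a weighting, with value zero on non-edges.

**Lemma A.1.** *For every integer $k\ge1$, there is a weighting $h$ on $V$, supported on $O(kn^{1+3/k}\log n)$ pairs, such that $c\preceq h\preceq16k^3c$.*

*Proof of Lemma 4.3.* Apply Lemma A.1 with $3k$ in place of $k$, so that $c\preceq h\preceq Qc$ with $Q=432k^3$. There is one test for each pair $j$ in the support of $h$.

Fix a routing of $c$ in $h$. Let $\phi_e$ be the unit flow that it uses for edge $e$, and let $\phi_e(j)$ be the amount of this flow on $j$. Put $a_{je}=c_e\phi_e(j)/h_j$. Feasibility of the routing says that $\sum_ea_{je}\le1$.

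Also fix a routing of $h$ in $Qc$, with unit flow $\psi_j$ for pair $j$. Obtain $D_e$ from $\phi_e$ by replacing each use of $j$ by $\psi_j$ and shortcutting walks to paths.

If every edge $e$ sends $c_ey_e$ units along $\phi_e$, then pair $j$ carries $h_j(Ay)_j\le h_j\|Ay\|_\infty$. Passing these amounts through the flows $\psi_j$ gives congestion at most $Q\|Ay\|_\infty$. $\square$

It remains to prove Lemma A.1. Fix $k$ and let $\beta=2k-1$.

### A.1 Sparsifying Most of the Weight

Let $U$ be a set of $u$ nodes, where $2\le u\le n$. For a graph $S$ on $U$, let $\mathrm{far}(S)$ be the set of pairs that are more than $\beta$ hops apart in $S$. Define
$$\mathcal F=\{\mathrm{far}(S):\ S\text{ has at most }2u^{1+1/k}\text{ edges}\}.$$
Counting these graphs gives $\log|\mathcal F|=O(u^{1+1/k}\log u)$.

We use the greedy spanner [1]: every graph on $U$ has a subgraph with at most $2u^{1+1/k}$ edges in which the ends of each original edge are within $\beta$ hops. To see this, scan the edges and keep an edge only if its ends are not yet within $\beta$ hops. The result has no cycle of length at most $2k$. If it had more than $u(u^{1/k}+1)$ edges, it would contain a subgraph of minimum degree above $u^{1/k}+1$. A breadth-first search to depth $k$ in that subgraph would reach more than $u$ nodes, which is impossible.

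**Claim A.2.** *Let $\mu,\nu$ be weightings on $U$ with $\mu(X)\le\nu(X)+\delta$ for all $X\in\mathcal F$. Then there is a weighting $\mu'\le\mu$ with $|\mu-\mu'|\le\delta$ and $\mu'\preceq\beta\nu$.*

*Proof.* Consider the linear program that maximizes the total flow within capacities $\beta\nu$, sending at most $\mu_e$ between each pair $e$. By duality, its value is
$$\min_{x\ge0}\ \Big\{\beta\sum_e\nu_ex_e+\sum_e\mu_e\big(1-\min\{1,\mathrm{dist}_x(e)\}\big)\Big\},$$
where $\mathrm{dist}_x$ is the shortest-path distance in the complete graph on $U$ with lengths $x$.

Fix $x$. For $z\in(0,1)$, let $S_z$ be a greedy spanner of the graph $\{e:\beta x_e\le z\}$. Then
$$\{e:\mathrm{dist}_x(e)>z\}\subseteq\mathrm{far}(S_z)\subseteq\{e:\beta x_e>z\}.$$
Hence $\mu\{e:\mathrm{dist}_x(e)>z\}\le\nu\{e:\beta x_e>z\}+\delta$. Integrating over $z$ gives
$$\sum_e\mu_e\min\{1,\mathrm{dist}_x(e)\}\le\beta\sum_e\nu_ex_e+\delta.$$
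So the value of the program is at least $|\mu|-\delta$. $\square$

**Claim A.3.** *For every weighting $\mu$ on $U$, there are weightings $\mu^\circ\le\mu$ and $\nu$ such that $\nu$ is supported on $O(ku\,n^{3/k}\log n)$ pairs and*
$$|\mu-\mu^\circ|\le n^{-4}|\mu|,\qquad\mu^\circ\preceq\beta\nu,\qquad\nu\preceq4k\beta\mu,\qquad|\nu|\le4k|\mu|.$$

*Proof.* We describe one round, scaling so that $|\mu|=1$. Put $\delta=n^{-1/k}/2$. Let $\eta$ be the empirical distribution of $O(\delta^{-2}\log(2|\mathcal F|))=O(u\,n^{3/k}\log n)$ independent samples from $\mu$. By Hoeffding's inequality and a union bound, some outcome satisfies $|\mu(X)-\eta(X)|\le\delta$ for all $X\in\mathcal F$.

Claim A.2 gives $\eta'\le\eta$ with $|\eta-\eta'|\le\delta$ and $\eta'\preceq\beta\mu$. Now $\mu(X)\le\eta'(X)+2\delta$ for all $X\in\mathcal F$. A second application gives $\mu'\le\mu$ with $|\mu-\mu'|\le2\delta=n^{-1/k}$ and $\mu'\preceq\beta\eta'$.

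Repeat this on the remainder $\mu-\mu'$, for $4k$ rounds in all, stopping early if nothing remains. Let $\mu^\circ$ be the sum of the weightings $\mu'$, and let $\nu$ be the sum of the weightings $\eta'$, both in the original scale. Each round multiplies the remaining weight by at most $n^{-1/k}$. Each $\eta'$ satisfies $\eta'\preceq\beta\mu$ and $|\eta'|\le|\mu|$. The four bounds follow. $\square$

### A.2 Arbitrary Capacities

*Proof of Lemma A.1.* Put $W=n^2$ and $E_i=\{e:W^{i-1}<c_e\le W^i\}$ for $i\in\mathbb Z$. Let $c^i$ be the restriction of $c$ to $E_i$, so that $|c^i|\le W^{i+1}/2$.

Let $F$ be a maximum-capacity spanning forest, and let $c^F$ be the restriction of $c$ to $F$. Let $F_i$ be the $0/1$ weighting of the forest edges of capacity greater than $W^i$. These forest edges span the same components as all edges of capacity greater than $W^i$. Summing a geometric series on each forest edge gives
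$$\sum_{i\in\mathbb Z}W^iF_i\le2c^F.\tag{2}$$

*Contracting.* For each nonempty class $E_i$, contract the components of $F_{i+1}$, which we call *clusters*. Let $\mu_i$ be the image of $c^i$, with loops dropped and parallel weights added. Let $U_i$ be the set of clusters incident to its support.

Adding $E_i\cup E_{i+1}$ to the edges of capacity greater than $W^{i+1}$ reduces the number of components by at least $|U_i|/2$. The reduction is exactly $|F\cap(E_i\cup E_{i+1})|$. Therefore $\sum_i|U_i|\le4n$.

Apply Claim A.3 to $\mu_i$ on $U_i$ to obtain $\mu_i^\circ$ and $\nu_i$, taking both to be zero if $\mu_i=0$. Transfer $\nu_i$ to a weighting $\hat\nu_i$ on $V$ by choosing one representative node in each cluster. Define
$$h=\beta\sum_i\hat\nu_i+2c^F.$$
Since $\sum_i|U_i|\le4n$, the support of $h$ has size $O(kn^{1+3/k}\log n)$.

*Undoing the contraction.* Suppose that $\pi,\pi'$ are weightings on $V$ whose images under the contraction for class $i$ satisfy $\bar\pi\preceq\bar\pi'$. Then
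$$\pi\preceq\pi'+|\pi|\,F_{i+1}.\tag{3}$$
Indeed, route $\bar\pi$ on simple paths, and split the flow on each contracted pair among its preimages in proportion to $\pi'$. Fill the gaps inside clusters with forest paths, and route demands within a cluster in the same way. A simple path visits each cluster at most once, so the added segments put at most $|\pi|$ units on any edge of $F_{i+1}$.

*Routing $c$ in $h$.* Write $c^i=\pi_i+\zeta_i$, where $\pi_i$ has image $\mu_i^\circ$ and includes all edges of $E_i$ inside clusters. Then $|\zeta_i|\le n^{-4}|c^i|\le W^{i-1}/2$. The ends of each edge of $E_i$ are connected in $F_{i-1}$, so $\zeta_i\preceq\frac12W^{i-1}F_{i-1}$. By (3), we also have $\pi_i\preceq\beta\hat\nu_i+\frac12W^{i+1}F_{i+1}$. Summing over $i$ and using (2) gives $c\preceq h$.

*Routing $h$ in $c$.* We have $|\hat\nu_i|\le4k|c^i|\le2kW^{i+1}$. By (3),
$$\hat\nu_i\preceq4k\beta\,c^i+2kW^{i+1}F_{i+1}.$$
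Summing over $i$ and using (2) gives $\sum_i\hat\nu_i\preceq4k\beta c+4kc^F\le8k^2c$. Hence $h\preceq(8k^2\beta+2)c\le16k^3c$. $\square$

## B Robustness–Consistency Tradeoff

*Proof of Theorem 2.4.* We use the standard device of following the better of two algorithms. Simulate, on the full request sequence, both the learning-augmented algorithm and the tentative routing of Lemma 4.5 with $\omega=0$. The latter uses no prediction and has congestion at most $HL^*=O(\log n)\cdot L^*$.

Let $X_t$ and $Y_t$ be their respective congestions after step $t$, and let $T$ be the final step. At step $t$, copy the decision of the first algorithm if $X_t\le Y_t$, and that of the second otherwise.

If $t$ is the last step at which the first algorithm is copied, then all the flow copied from it has congestion at most
$$X_t=\min\{X_t,Y_t\}\le\min\{X_T,Y_T\}.$$
The same argument applies to the second algorithm. The combined congestion is therefore at most $2\min\{X_T,Y_T\}$. $\square$
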